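# WADA revisited: a maximum margin perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted adaptive methods divide the momentum by the $q$-th root of a weighted average of $p$-th powers of past gradients. Zhong et al. introduced this framework, and its instance WADA with linear weights, $p=2$ and $q=4$, to obtain regret bounds. We ask which classifier these methods learn. For logistic regression on any separable data set, we prove that WADA converges in direction to the classifier of maximum $\ell_3$ margin, whatever the initial point, step size constant and momentum. More generally, take weights $t^k$ in the range allowed by the regret analysis. If $(k+1)(1-p/q)\ge p/2$, the limit maximizes the $\ell_r$ margin with $r=(2q-p)/(q-p)$. Otherwise it can depend on the initial point. WADA lies exactly on this threshold, and its two published variants lie below it. On homogeneous networks whose direction converges, WADA keeps its $\ell_3$ bias up to degree two and loses it beyond.

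## 1 Introduction

On separable data, many classifiers drive the training loss to zero, and the optimizer chooses among them. Gradient descent maximizes the $\ell_2$ margin [2]. Adam with decaying steps and no stability constant maximizes the $\ell_\infty$ margin [5]. AdaGrad has no fixed geometry: its preconditioner converges, and the limit classifier can depend on the initialization [3, 4].

Zhong et al. [1] proposed the *weighted adaptive gradient method framework* (WAGMF), which includes weights between the equal ones of AdaGrad and the exponential ones of Adam. Its main instance, WADA, gives the $t$-th squared gradient weight $t$. To keep the learning rates from increasing, it takes a fourth root in place of the usual square root. Both choices were made for the sake of regret, and their effect on the learned classifier does not appear to have been studied.

We show that together they produce a new geometry. The root determines a norm, which for WADA is $\ell_3$. The weights determine whether the method forgets its initialization and finds that norm. For squared gradients and a fourth root, linear weights are the slowest growing power weights that do so. Our contributions are as follows.

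- We determine the limit direction of WAGMF with power weights on every linearly separable data set. The result holds in discrete time, with momentum, for any step size constant, and with no assumption on the trajectory.
- We prove that WADA approaches the maximum $\ell_3$ margin at rate $O(\log\log t/\log t)$. To our knowledge, this is the first proof that accumulating past gradients yields an $\ell_r$ margin with $2<r<\infty$.
- For homogeneous networks, we show that a limit direction of WADA is stationary for the $\ell_3$ margin when the degree is at most two. An explicit example shows that both thresholds, in the weights and in the degree, are sharp.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 treats WAGMF, Section 5 treats WADA, and Section 6 gives the example. Section 7 concludes. Proofs are in the appendixes.

## 2 Related work

We first review results on implicit bias, and then the ideas our proofs borrow.

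Gradient descent maximizes the $\ell_2$ margin of linear classifiers [2] and approaches KKT points of the same problem on homogeneous networks [6]. Steepest descent [3] and mirror descent [7] give other margins, with the norm supplied explicitly by the user. AdaGrad gives a weighted Euclidean margin that depends on the trajectory [3, 4, 8]. Adam gives the $\ell_\infty$ margin without a stability constant [5, 11] and the $\ell_2$ margin with one [8, 9]. The passage between these two behaviors is quantified in [10]. Padam [13] and MADGRAD [14] also use nonstandard roots, but we know of no margin theorem for them.

The closest work is by Gronich and Vardi [12], on continuous-time Adam with polynomial step sizes. They show that above a threshold on the step size exponent the preconditioner freezes, which includes constant steps on networks of degree above two. Thus the freezing mechanism and a cutoff at degree two already appear in their work. In the regime just below their threshold, they obtain the $\ell_\infty$ margin by assuming that the normalized gradient converges to a vector with no zero coordinate. Our main contribution concerns the corresponding regime of WAGMF. We obtain different norms, and we assume neither convergence of the normalized gradient nor full support.

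Comparing path length with the growth of a smoothed margin is the standard argument for steepest descent [3]. Our smoothed margin, and the idea that its gradient norm decreases along gradient descent, come from Ji and Telgarsky [15]. Our potential uses the variational formula for $\ell_r$ norms behind iteratively reweighted least squares. Related Lyapunov functions are used for Physarum dynamics [16, 17].

## 3 Preliminaries

This section gives the notation, the learning problem and the algorithm.

### 3.1 Notations

Powers, absolute values and quotients of vectors are element-wise. The norm $\|\cdot\|$ is Euclidean. For a positive vector $A$, we put $\|x\|_A^2=\sum_iA_ix_i^2$, whose dual norm is $\|\cdot\|_{1/A}$. Positive constants $c,C$ may depend on everything except time. We write $\asymp$ for equality up to such constants, and $\sim$ when the ratio tends to one.

### 3.2 Problem statement

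We minimize the logistic loss
$$F(x)=\sum_{n=1}^N\log\big(1+e^{-f_n(x)}\big),\qquad x\in\mathbb R^d,$$
where $f_n(x)$ is the label times the prediction on sample $n$.

The problem is *linear and separable* if $f_n(x)=\langle z_n,x\rangle$ and some $x$ makes every $f_n(x)$ positive. For a strictly convex norm, $\min_nf_n$ then has a unique maximizer on the unit sphere. We call it the *maximum margin direction*, and denote the maximum by $\mu>0$.

More generally, let the $f_n$ be positively homogeneous of a common degree, and let $\min_nf_n(\bar x)>0$. We call $\bar x$ a *KKT direction* for a differentiable norm if the gradient of the norm at $\bar x$ is a nonnegative combination of those $\nabla f_n(\bar x)$ for which $f_n(\bar x)$ is minimal.

### 3.3 The framework and assumptions

With $m_0=v_0=0$ and $\Gamma_t=\sum_{j\le t}\gamma_j$, full-batch WAGMF on $\mathbb R^d$ is
$$
\begin{aligned}
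g_t&=\nabla F(x_t), & m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,\\
v_t&=v_{t-1}+\gamma_t|g_t|^p, & x_{t+1}&=x_t-\frac{\alpha}{\sqrt t}\,\frac{m_t}{(v_t/\Gamma_t)^{1/q}}.
\end{aligned}\tag{1}
$$
Here $p,q$ are the parameters $p_1,p_2$ of [1], and $\alpha/\sqrt t$ is the schedule analyzed there. We take absolute values so that odd $p$ makes sense. WADA is the case $\gamma_t=t$, $p=2$, $q=4$.

Throughout, $\alpha>0$ and $0\le\beta_{1t}\le\beta$ for some $\beta\in(0,1)$. No coordinate of $g_1$ is zero, which is needed for the first step to be defined. We also assume
$$\gamma_t\asymp t^k,\qquad k\ge0,\qquad 1\le p\le q,\qquad q>2,\qquad q\ge2(k+1).\tag{2}$$
The last condition comes from [1], whose regret analysis needs learning rates that never increase. For this to hold on all gradient sequences, $\Gamma_t^{1/q}/\sqrt t$ must be non-increasing, which forces $q\ge2(k+1)$.

## 4 Implicit bias of the weighted framework

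We first explain informally which norm to expect. Then we state the classification and compare weighting strategies.

### 4.1 The update revisited

Suppose the direction of $g_t$ converges and $v_t$ diverges. Then early gradients are forgotten, and the update becomes proportional to $-\operatorname{sign}(g_t)|g_t|^{1-p/q}$. This is the steepest descent direction for $\ell_r$ with $r=(2q-p)/(q-p)$.

If instead $v_t$ stays bounded, the gradients should have size $t^{-1/2-(k+1)/q}$. Then $\sum_t\gamma_t|g_t|^p$ behaves like $\sum_tt^{\sigma-1}$, where
$$\sigma=(k+1)\Big(1-\frac pq\Big)-\frac p2 .$$
So boundedness is consistent only when $\sigma<0$.

This reasoning is heuristic. The preconditioner remembers a constant fraction of the run or more, so it need not track the current gradient. The two could oscillate together, and some coordinates of the preconditioner could become negligible relative to others.

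### 4.2 The limit direction of WAGMF

**Theorem 1.** *Run (1) under the assumptions of Section 3.3 on a linear and separable problem. Then $F(x_t)\to0$, and the following hold.*

1. *If $\sigma\ge0$, then $q\ge2p$, and $x_t/\|x_t\|_r$ converges to the maximum margin direction of $\ell_r$, where*
$$r=\frac{2q-p}{q-p}\in(2,3].$$
2. *If $\sigma<0$, then $v_t^{1/q}$ converges to a finite positive vector $A_\infty$, and $x_t/\|x_t\|_{A_\infty}$ converges to the maximum margin direction of $\|\cdot\|_{A_\infty}$.*

The proof of part 1 uses the potential
$$\Theta=\|A\|_{2q/p-1}\sum_i u_i^2/A_i,$$
where $A=v^{1/q}$ and $u$ is the gradient of a smoothed margin. Moving $x$ increases $\Theta$ by at most a summable error. Updating $v$ decreases $\Theta$, by an amount that controls how much longer the step is in $\ell_r$ than its progress justifies. Since $\Theta$ is bounded below, the total excess length is negligible.

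### 4.3 Weighting strategy

**Equal weights.** If $k=0$ and $p\ge2$, then $\sigma<0$ for every root. Changing the root alone does not make AdaGrad forget its initialization.

**Increasing weights.** For $p=2$ and the smallest admissible root $q=2k+2$, we have $\sigma=k-1$. Every $k\ge1$ gives the $\ell_{2+1/k}$ margin, so each $r\in(2,3]$ occurs.

**Linear weights.** For $p=2$ and $q=4$, non-increasing learning rates require $k\le1$, while part 1 requires $k\ge1$. The exponent of WADA is the only one that meets both requirements.

## 5 Implicit bias of the weighted adaptive algorithm

This section gives a rate for WADA, extends the analysis to networks, and treats the variants from [1].

### 5.1 Linear classifiers

**Theorem 2.** *Run WADA on a linear and separable problem with maximum $\ell_3$ margin $\mu$. Then*
$$0\le\mu-\frac{\min_n\langle z_n,x_t\rangle}{\|x_t\|_3}=O\Big(\frac{\log\log t}{\log t}\Big).$$

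### 5.2 Homogeneous networks

WADA has $\sigma=0$, so logarithmic factors decide whether $v_t$ diverges. The degree of homogeneity contributes such factors. For a linear or ReLU network without biases, this degree is the depth.

**Theorem 3.** *Let the $f_n$ be positively homogeneous of degree $D\ge1$ and differentiable at the iterates of WADA. Assume that $F(x_t)\to0$, that $x_t/\|x_t\|_3\to\bar x$ with $\min_nf_n(\bar x)>0$, and that each $f_n$ has a Lipschitz gradient near $\bar x$.*

1. *If $D\le2$, then $v_t$ is unbounded and $\bar x$ is a KKT direction for $\ell_3$.*
2. *If $D>2$, then $v_t^{1/4}$ has a finite positive limit $A_\infty$, and $\bar x$ is a KKT direction for $\|\cdot\|_{A_\infty}$.*

Unlike Theorems 1 and 2, this result assumes that the parameters converge in direction, as does the analysis of Adam in [11].

### 5.3 Variants of WADA

The variants WADA-v3 and WADA-v4 change only the power $p$. On linear problems, Theorem 1 places both below the threshold.

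| Method | $(k,p,q)$ | $\sigma$ | Margin maximized |
|---|---|---|---|
| WADA | $(1,2,4)$ | $0$ | $\ell_3$ |
| WADA-v3 | $(1,3,4)$ | $-1$ | weighted $\ell_2$, trajectory-dependent |
| WADA-v4 | $(1,4,4)$ | $-2$ | weighted $\ell_2$, trajectory-dependent |

## 6 A synthetic example

The following problem shows that the hypotheses of Theorem 3 can hold at every integer degree, and that the two cases of Theorems 1 and 3 really differ. For an integer $D\ge1$ and a number $\omega\ge1$, let
$$z_1=(1,1),\qquad z_2=(3,1),\qquad f_n(x)=\langle z_n,x\rangle^D,\qquad x_1=(\omega,1-\omega).$$
In the open positive quadrant we have $f_1<f_2$. Hence the only KKT direction there, for any $\ell_r$ with $1<r<\infty$, is $(1,1)$.

**Proposition 4.** *On this problem, run WADA, or let $D=1$ and run any method satisfying (2). Then $F(x_t)\to0$, and $x_t$ converges in direction to $(\zeta(\omega),1)$ for some $\zeta(\omega)>0$. In case 1 of Theorem 1 or Theorem 3, $\zeta(\omega)=1$. In case 2 of either theorem, $\zeta(\omega)<1$ for every $\omega$, and $\zeta(\omega)\to1$ as $\omega\to\infty$.*

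Thus in case 2 the initial point selects among infinitely many limit directions, none of which is a KKT direction for such an $\ell_r$ norm.

## 7 Conclusion

The linear weights and fourth root of WADA were chosen to control regret. They also make it a maximizer of the $\ell_3$ margin, and $3$ is the largest exponent that Theorem 1 produces. Slower power weights, a higher gradient power, or a network of degree above two each remove this property.

Our results concern full gradients, the schedule $\alpha/\sqrt t$, and the algorithm as stated in [1], without the stability constant used in its experiments. We have not proved directional convergence for general networks, nor treated $q<2(k+1)$.

## Appendixes

### A.1 Notations for the proofs

Expanding $e^F=\prod_n(1+e^{-f_n})$ gives the smoothed margin
$$\phi(x):=-\log\big(e^{F(x)}-1\big)=-\log\sum_{\emptyset\ne S\subseteq\{1,\dots,N\}}\exp\Big(-\sum_{n\in S}f_n(x)\Big).\tag{3}$$
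Thus $\phi\le\min_nf_n$, and $\nabla\phi$ is a convex combination of the vectors $\sum_{n\in S}\nabla f_n$. Put
$$\phi_t=\phi(x_t),\qquad u_t=\nabla\phi(x_t),\qquad \lambda_t=\frac1{1+e^{\phi_t}},$$
so that $g_t=-\lambda_tu_t$. With $\nu=2q/p-1$, define
$$A_t=v_t^{1/q},\quad a_t=\|A_t\|_\nu,\quad Q_t=\|u_t\|_{1/A_t}^2,\quad \eta_t=\frac{\alpha\Gamma_t^{1/q}}{\sqrt t},\quad h_t=\eta_t\lambda_t .$$
By (2), $\eta_t\asymp t^{(k+1)/q-1/2}$, so $\eta_t\le C\eta_j$ for $j\le t$. The actual step, the step without momentum, and the first-order progress of the latter are
$$s_t=x_{t+1}-x_t=-\frac{\eta_tm_t}{A_t},\qquad y_t=\frac{h_tu_t}{A_t},\qquad \delta_t=\langle u_t,y_t\rangle=h_tQ_t.$$

We treat two cases together.

**Case L** is the setting of Theorem 1, and we put $\chi_t=1$. By (3), $\phi$ is concave with bounded gradient and Hessian. Pairing $u_t$ with the maximum margin direction of a norm shows that its dual norm satisfies
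$$\|u_t\|_*\ge\mu.\tag{4}$$

**Case H** is the setting of Theorem 3, and we put $\chi_t=\max(1,\|x_t\|_3)^{D-1}$ and $\bar\mu=\min_nf_n(\bar x)$. Here $\|x_t\|\to\infty$ and $\phi_t\sim\bar\mu\|x_t\|_3^D$. Hence $\lambda_t$ times any fixed power of $\chi_t$ tends to zero. Euler's identity gives $\langle u_t,x_t\rangle\ge D\phi_t$ for large $t$.

In both cases, for large $t$ we have $\|u_t\|\ge c$. Moreover, on the unit ball around $x_t$, the map $\nabla\phi$ is bounded by $C\chi_t$ and is $C\chi_t^2$-Lipschitz. In case H this follows from (3) and the $(D-1)$-homogeneity of $\nabla f_n$. In particular, $g_t$ is bounded. Since $A_t\ge A_1>0$, for large $t$ we obtain
$$\|y_t\|^2\le Ch_t\delta_t,\qquad Q_t\ge c/a_t,\qquad a_t\le C\sqrt t\,\eta_t.\tag{5}$$
Finally, if $A_t$ has a finite limit $A_\infty$, then
$$\|y_t\|_{A_\infty}\sim h_t\sqrt{Q_t}\sim\delta_t/\|u_t\|_{1/A_\infty}.\tag{6}$$

### A.2 Lemmas

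The first lemma describes one update of the accumulator.

**Lemma 1.** *Let $p\ge1$, $q\ge2p$ and $r=(2q-p)/(q-p)$, with dual exponent $r'=2-p/q$. Fix vectors $u\ne0$ and $v>0$. For $w\ge0$, put*
$$A=(v+w|u|^p)^{1/q},\quad a=\|A\|_\nu,\quad Q=\|u\|_{1/A}^2,\quad\Theta=aQ,\quad E=\Big\|\frac uA\Big\|_r-\frac Q{\sqrt\Theta}.$$
*Then $\Theta\ge\|u\|_{r'}^2$, $E\ge0$, and*
$$-\frac{d}{dw}\log\Theta\ge\frac1q\,a^{p-q}E^p .$$

*Proof.* Let $\xi_i=|u_i|/A_i^{q/p}$, and let $M_l=\sum_i(A_i/a)^\nu\xi_i^l$. These are the moments of $\xi$ under a probability distribution. Since $qr'/p=(q/p-1)r=\nu$, we have
$$Q=a^\nu M_2,\qquad \sqrt\Theta=a^{q/p}M_2^{1/2},\qquad \|u\|_{r'}=a^{q/p}M_{r'}^{1/r'},$$
$$E=a^{q/p-1}\big(M_r^{1/r}-M_2^{1/2}\big).$$
The first two claims follow because $M_l^{1/l}$ is non-decreasing in $l$ and $r'<2<r$.

From $\frac d{dw}\log A_i=\xi_i^p/q$ we get
$$-q\frac d{dw}\log\Theta=\frac{M_{p+2}}{M_2}-M_p.$$
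It remains to bound this below by $(M_r^{1/r}-M_2^{1/2})^p$. Both expressions are homogeneous of degree $p$ in $\xi$, so we may assume $M_2=1$. Let $B=M_{p+2}^{1/(p+2)}$. Since $r\le3\le p+2$, we have $B\ge M_r^{1/r}\ge1$. Therefore
$$M_{p+2}-M_p\ge B^p(B^2-1)\ge(B-1)^p\ge(M_r^{1/r}-1)^p.\qquad\square$$

The next lemma collects the errors from momentum and discretization in one sequence.

**Lemma 2.** *In cases L and H, let $e_0=1$ and $e_t=\beta e_{t-1}+\chi_t^2\|y_t\|^2$. Then $e_t\to0$, $\lambda_{t+1}/\lambda_t\to1$, $h_{t+1}/h_t\to1$, and*
$$\chi_t\|s_t\|\le C\sqrt{e_t},\qquad\|s_t-y_t\|\le Ch_t\chi_t\sqrt{e_t},\qquad\phi_{t+1}-\phi_t=\delta_t+O(e_t).\tag{7}$$
*In case L, also $\sum_{t\le T}e_t\le C\log 2T$.*

*Proof.* Since $\Gamma_t\le Ct\gamma_t$,
$$|y_{t,i}|^q\le Ct^{1-q/2}\,|g_{t,i}|^{q-p}\,\frac{v_{t,i}-v_{t-1,i}}{v_{t,i}}.$$
This gives $\chi_t\|y_t\|\to0$, using $q>2$ in case L and $q-p=2$ in case H. Hence $e_t\to0$. It also gives
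$$\sum_{t\le T}t^{q/2-1}|y_{t,i}|^q\le C\Big(1+\log\frac{v_{T,i}}{v_{1,i}}\Big)\le C\log2T.$$
The last claim of the lemma follows from the scalar inequality $y^2\le1/t+t^{q/2-1}|y|^q$.

Call a positive sequence $(w_t)$ *slow* if $w_{t+1}/w_t\to1$. For each $\varepsilon>0$, a slow sequence satisfies $w_j\le C_\varepsilon(1+\varepsilon)^{t-j}w_t$ for $j\le t$. Since $e_j\le\beta^{j-t}e_t$, it follows that
$$\sum_{j\le t}\beta^{t-j}w_j\sqrt{e_j}\le Cw_t\sqrt{e_t}.\tag{8}$$

We have $\eta_t/A_t\le C\eta_j/A_j$ for $j\le t$, so $\|s_t\|\le C\sum_{j\le t}\beta^{t-j}\|y_j\|\to0$. Thus $\chi_t$ is slow, and (8) with $w_j=1/\chi_j$ gives the first bound in (7). Consequently $\phi_{t+1}-\phi_t\to0$, so $\lambda_t$ is slow. As $\eta_t$ is slow, so is $h_t$.

The bounds on $\nabla\phi$ now give
$$\|g_{t+1}-g_t\|\le C\lambda_t\chi_t\sqrt{e_t}$$
for large $t$, and hence for all $t$ after enlarging $C$. Unrolling $m_t-g_t=\beta_{1t}(m_{t-1}-g_t)$ and applying (8), we obtain
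$$\|m_t-g_t\|\le C\lambda_t\chi_t\sqrt{e_t}.$$
Since $s_t-y_t=-\eta_t(m_t-g_t)/A_t$, this proves the second bound in (7). It also shows that
$$\langle u_t,s_t-y_t\rangle=-\langle y_t,m_t-g_t\rangle/\lambda_t=O(e_t).$$
Taylor's formula, whose remainder is $O(\chi_t^2\|s_t\|^2)=O(e_t)$, gives the third. $\square$

**Lemma 3.** *In cases L and H, we have $h_t\le Ca_t/t$ and $\lambda_t\le C/\sqrt t$. Moreover, $\sum_t\lambda_t^\varepsilon\delta_t<\infty$ for every $\varepsilon>0$.*

*Proof.* First, $\phi_t$ is unbounded above. In case H this is assumed. In case L, an upper bound would give $\lambda_t\ge c$, and hence $\delta_t\ge c/\sqrt t$ by (5). Lemma 2 would then give $\phi_T\ge c\sqrt T-C\log2T$, a contradiction.

Next, $(1-\beta)e_t=\beta(e_{t-1}-e_t)+\chi_t^2\|y_t\|^2$. By (5) and (7), there is a constant $C_0>0$ such that $\psi_t=\phi_t-C_0e_{t-1}$ satisfies
$$\psi_{t+1}-\psi_t\ge(1-C\chi_t^2\lambda_t)\,\delta_t .$$
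In case H, the factor in parentheses tends to one. In case L, it is at least $1/2$ whenever $\psi_t$ exceeds a fixed level, because $\phi_t\ge\psi_t$. The sequence $\psi_t$ reaches that level and then stays above it.

So in both cases, for large $t$, we have $\psi_{t+1}-\psi_t\ge\delta_t/2$ and $e^{\psi_t}\asymp1/\lambda_t$. Hence
$$e^{\psi_{t+1}}-e^{\psi_t}\ge c\eta_tQ_t\ge c\eta_t/a_t.$$
Summing over $T/2\le t<T$ gives $1/\lambda_T\ge cT\eta_T/a_T\ge c\sqrt T$, which proves the first two claims. Finally, for large $t$,
$$\lambda_t^\varepsilon\delta_t\le Ce^{-\varepsilon\psi_{t+1}}(\psi_{t+1}-\psi_t)\le C\int_{\psi_t}^{\psi_{t+1}}e^{-\varepsilon\tau}\,d\tau,$$
and the right side is summable. $\square$

The last lemma is specific to WADA. There $\nu=3$ and $\eta_t=\eta+O(1/t)$, with $\eta=2^{-1/4}\alpha$. The notation $\tilde O$ hides fixed powers of the logarithm of time.

**Lemma 4.** *For WADA in cases L and H,*
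$$\phi_t=\log t+O(\log\log t),\qquad a_t=\tilde O(1),\qquad x_T=\sum_{t<T}y_t+O(1).$$
*The increments satisfy $\phi_{t+1}-\phi_t\sim\delta_t=\tilde O(1/t)$ and are eventually positive. Furthermore,*
$$2\eta^2A_{T,i}^2=\sum_{t\le T}t\,y_{t,i}^2+O(1),\tag{9}$$
$$\frac1{\lambda_T}\ge\frac\eta{a_T}\sum_{t<T}\|u_t\|_{3/2}^2-\tilde O(1),\tag{10}$$
$$a_t^2-a_{t-1}^2=\frac{t\lambda_t}{2\eta a_t}(\phi_{t+1}-\phi_t)+\tilde O(t^{-2}).\tag{11}$$

*Proof.* By (7), $\|s_t\|\le C\lambda_t\chi_t$. Hence $|\phi_{t+1}-\phi_t|\le C\lambda_t\chi_t^2$ and
$$e^{\phi_{t+1}}-e^{\phi_t}\le C\chi_t^2.$$
The steps are bounded, so $\chi_t$ grows at most polynomially, and summing gives $\phi_t=O(\log t)$. Since $\chi_t\le C\phi_t$ for large $t$, we get $\chi_t=O(\log t)$. Summing again gives $1/\lambda_t=\tilde O(t)$.

Let $W_t=\|v_t\|_1\asymp a_t^4$. By Lemma 3,
$$W_t-W_{t-1}=t\|g_t\|^2\le\tilde O(1/t)\sqrt{W_t}.$$
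Thus $\sqrt{W_t}-\sqrt{W_{t-1}}=\tilde O(1/t)$, so $a_t=\tilde O(1)$ and $\lambda_t=\tilde O(1/t)$. The two bounds on $\lambda_t$ give the estimate for $\phi_t$.

It follows that $\|y_t\|$, $\delta_t$ and $\|v_t-v_{t-1}\|$ are $\tilde O(1/t)$. Also $e_t$ and $\|s_t-y_t\|$ are $\tilde O(t^{-2})$, while $1/\delta_t=\tilde O(t)$ by (5). With (7), this proves the statements about $x_T$ and the increments.

For (10), note that
$$\frac1{\lambda_{t+1}}-\frac1{\lambda_t}=e^{\phi_t}\big(e^{\phi_{t+1}-\phi_t}-1\big)=\eta Q_t+\tilde O(1/t).$$
Sum this over $t<T$, using $Q_t\ge\|u_t\|_{3/2}^2/a_t$ from Lemma 1 and $a_t\le a_T$.

The functions $\sqrt{v_i}$ and $(\sum_iv_i^{3/4})^{2/3}$ have bounded Hessians on $\{v\ge v_1\}$. Taylor expansion at $v_t$ gives
$$A_{t,i}^2-A_{t-1,i}^2=\frac{t\,y_{t,i}^2}{2\eta_t^2}+\tilde O(t^{-2}),\qquad a_t^2-a_{t-1}^2=\frac{t\lambda_t\delta_t}{2\eta_ta_t}+\tilde O(t^{-2}).$$
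These imply (9) and (11). $\square$

### A.3 Proof of Theorem 1

Lemma 3 gives $F(x_t)\to0$ and $\phi_T\ge\frac12\log T-C$. It suffices to show that, in the norm under consideration, $x_T$ has norm at most $(1+o(1))\phi_T/\mu$. Indeed, $\phi\le\min_nf_n$ then implies that the normalized margin tends to $\mu$. Compactness and uniqueness of the maximizer give convergence in direction.

**Step 1: the errors are summable.** Put $\varepsilon=1/(2q)$. Since $p\ge1$,
$$v_{t,i}\le C\sum_{j\le t}j^k\lambda_j\le Ct^{k+1/2}.$$
By (2) and Lemma 3, $a_t\le Ct^{1/2-\varepsilon}$ and $h_t\le Ct^{-1/2-\varepsilon}$. Using (5) and $t\le C\lambda_t^{-2}$, we get
$$\sum_tt^{1/2-\varepsilon}\|y_t\|^2\le C\sum_t\lambda_t^{2\varepsilon}\delta_t<\infty.$$
By the recursion for $e_t$, the series $\sum_tt^{1/2-\varepsilon}e_t$ also converges. Hence $\sum_th_t\sqrt{e_t}<\infty$ by Cauchy–Schwarz. Together with (7), this gives
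$$\sum_ta_te_t<\infty,\qquad x_T=\sum_{t<T}y_t+O(1),\qquad\phi_T=\sum_{t<T}\delta_t+O(1).\tag{12}$$

**Step 2: growth of the accumulator.** The definition of $\sigma$ gives
$$\gamma_t\lambda_t^p\asymp t^{\sigma-1}(th_t)^p.\tag{13}$$
Let $W_t=\|v_t\|_1\asymp a_t^q$. By Lemma 3,
$$W_t-W_{t-1}\le Ct^{\sigma-1}W_t^{p/q}.$$

If $\sigma<0$, then $1-W_{t-1}/W_t\le Ct^{\sigma-1}$ is summable. So $W_t$ is bounded and $A_t$ increases to a finite limit $A_\infty$. By (4) and (6), $\|y_t\|_{A_\infty}\le(1+o(1))\delta_t/\mu$. Summing and using (12) proves part 2.

From now on, let $\sigma\ge0$. Then $p/2\le(k+1)(1-p/q)\le(q-p)/2$, so $q\ge2p$. Summing
$$W_t^{1-p/q}-W_{t-1}^{1-p/q}\le\frac{W_t-W_{t-1}}{W_t^{p/q}}\le Ct^{\sigma-1}$$
gives
$$a_t^{q-p}\le Ct^\sigma\log2t.\tag{14}$$

**Step 3: the potential.** Let $\mu$ be the maximum $\ell_r$ margin. For $t\ge2$, apply Lemma 1 with $u=u_t$, $v=v_{t-1}$ and $0\le w\le\gamma_t\lambda_t^p$. On this interval $A$ increases from $A_{t-1}$ to $A_t$. With $Q_t^-=\|u_t\|_{1/A_{t-1}}^2$, the potential decreases from
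$$\Theta_t^-=a_{t-1}Q_t^-\qquad\text{to}\qquad\Theta_t=a_tQ_t.$$
By (4) and Lemma 1, it is at least $\mu^2$ throughout.

The change caused by moving $x$ is
$$\Theta_{t+1}^--\Theta_t=a_t\Big(\frac2{h_t}\langle u_{t+1}-u_t,y_t\rangle+\|u_{t+1}-u_t\|_{1/A_t}^2\Big).$$
Concavity of $\phi$ gives $\langle u_{t+1}-u_t,s_t\rangle\le0$. By (7), $\|u_{t+1}-u_t\|\le C\sqrt{e_t}$ and $\|y_t-s_t\|\le Ch_t\sqrt{e_t}$. Therefore
$$\Theta_{t+1}^-\le\Theta_t+Ca_te_t.\tag{15}$$
By (12), (15) and the lower bound $\mu^2$, telescoping gives
$$\sum_{t\ge2}\big(\log\Theta_t^--\log\Theta_t\big)<\infty.$$

Let $E_t$ be the minimum of $E$ on the $t$-th interval. Lemma 1, (13) and (14) give
$$\log\Theta_t^--\log\Theta_t\ge\frac1q\,\gamma_t\lambda_t^p\,a_t^{p-q}E_t^p\ge c\,\frac{(th_tE_t)^p}{t\log2t}.$$
Kronecker's lemma yields $\sum_{t=2}^T(th_tE_t)^p/t=o(\log T)$. By Hölder's inequality with weights $1/t$,
$$\sum_{t=2}^Th_tE_t=o(\log T).\tag{16}$$

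**Step 4: the path length.** Take a value of $w$ at which $E=E_t$. There $A\le A_t$, $Q\le Q_t^-$ and $\Theta\ge\mu^2$, so
$$\|y_t\|_r\le h_t\|u_t/A\|_r\le h_tE_t+h_tQ_t^-/\mu.$$
By (15), $Q_t^-/Q_{t-1}=\Theta_t^-/\Theta_{t-1}\le1+o(1)$. Since $h_t/h_{t-1}\to1$, we have $h_tQ_t^-\le(1+o(1))\delta_{t-1}$. Summing with (12) and (16) gives
$$\|x_T\|_r\le(1+o(1))\frac{\phi_T}\mu+o(\log T)=(1+o(1))\frac{\phi_T}\mu.\qquad\square$$

### A.4 Proof of Theorem 2

By (4) and (10),
$$\frac{t\lambda_t}{a_t}\le\frac1{\eta\mu^2}+\tilde O(1/t).$$
Substituting this into (11) and summing gives $2\eta^2a_T^2\le\phi_T/\mu^2+O(1)$. By Cauchy–Schwarz and (9),
$$\Big(\sum_{t<T}y_{t,i}\Big)^2\le(1+\log T)\big(2\eta^2A_{T,i}^2+C\big).$$
Take the $\ell_{3/2}$ norm over $i$, and use Lemma 4. This gives
$$\|x_T\|_3\le\frac{\sqrt{(1+\log T)(\phi_T+C)}}{\mu}+C=\frac{\phi_T}\mu+O(\log\log T).$$
The claim follows from $\min_n\langle z_n,x_T\rangle\ge\phi_T\sim\log T$. $\square$

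### A.5 Proof of Theorem 3

Put $R(\tau)=(\tau/\bar\mu)^{1/D}$ and $J(\tau)=\int_1^\tau R'(\tau')^2\,d\tau'$. The function $J$ is unbounded exactly when $D\le2$. By Lemma 4,
$$\|x_t\|_3\sim R(\phi_t)\sim R(\log t).$$
Let
$$K=\operatorname{conv}\Big\{\frac{\nabla f_n(\bar x)}{D\bar\mu}:f_n(\bar x)=\bar\mu\Big\}.$$
In (3), the weight of a set $S$ in $u_t$ tends to zero unless $S=\{n\}$ with $f_n(\bar x)=\bar\mu$. Since $D\bar\mu R^{D-1}R'=1$, homogeneity gives
$$\operatorname{dist}\big(R'(\phi_t)u_t,K\big)\to0.\tag{17}$$

Euler's identity gives $\langle u,\bar x\rangle=1$ for all $u\in K$. Thus, for a differentiable norm $\|\cdot\|_\circ$ with dual $\|\cdot\|_*$, it suffices to find $u\in K$ with $\|u\|_*\|\bar x\|_\circ\le1$. Such a $u$ attains equality in the duality inequality, so it is a positive multiple of the gradient of the norm at $\bar x$.

**Upper bound on the accumulator.** Let $\kappa=\min_{u\in K}\|u\|_{3/2}>0$. Since $R'(\log t)$ is a constant times a power of $\log t$, (17) gives
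$$\sum_{t<T}\|u_t\|_{3/2}^2\ge(\kappa^2-o(1))\,\frac{T}{R'(\log T)^2}.$$
By (10), $t\lambda_t/a_t\le(1+o(1))R'(\phi_t)^2/(\eta\kappa^2)$. The increments of $\phi_t$ are eventually positive and tend to zero, so summing (11) yields
$$2\eta^2a_T^2\le(\kappa^{-2}+o(1))J(\log T)+O(1).\tag{18}$$

**The case $D\le2$.** Fix $\Lambda>1$, and put $\tau_j=\Lambda^j$ and $T_j=\lceil e^{\tau_j}\rceil$. Since $x_{T_j}=(\bar x+o(1))R(\tau_j)$, Lemma 4 gives
$$\sum_{T_j\le t<T_{j+1}}y_{t,i}=(\bar x_i+o(1))\int_{\tau_j}^{\tau_{j+1}}R'.$$
On this block, $\sum1/t\sim\tau_{j+1}-\tau_j$. Also, $R'$ varies by a factor of at most $\Lambda$ on $[\tau_j,\tau_{j+1}]$. Cauchy–Schwarz therefore gives
$$\sum_{T_j\le t<T_{j+1}}t\,y_{t,i}^2\ge\big(\bar x_i^2/\Lambda-o(1)\big)\big(J(\tau_{j+1})-J(\tau_j)\big).$$
Sum over blocks, using (9) and $J\to\infty$, and take the $\ell_{3/2}$ norm over $i$. Since $\|\bar x\|_3=1$, we obtain
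$$2\eta^2a_{T_j}^2\ge(1/\Lambda-o(1))J(\tau_j).$$
So $v_t$ is unbounded, and comparison with (18) gives $\kappa^2\le\Lambda$. Letting $\Lambda\downarrow1$ gives $\kappa\le1$, which proves part 1.

**The case $D>2$.** By (18), $A_t$ increases to a finite limit $A_\infty$. Let $\kappa_\infty=\min_{u\in K}\|u\|_{1/A_\infty}$. By (6), (17) and Lemma 4,
$$\|y_t\|_{A_\infty}\le(1+o(1))\frac{R'(\phi_t)(\phi_{t+1}-\phi_t)}{\kappa_\infty}.$$
Summing gives $\|x_T\|_{A_\infty}\le(1+o(1))R(\phi_T)/\kappa_\infty$. Hence $\kappa_\infty\|\bar x\|_{A_\infty}\le1$, which proves part 2. $\square$

### A.6 Proof of Proposition 4

By induction, both coordinates of $x_t$ increase, $P_t=\langle z_1,x_t\rangle\ge1$, and $-g_t$ is a positive multiple of $z_1+\epsilon_tz_2$, where
$$0<\epsilon_t=\Big(1+\frac{2x_{t,1}}{P_t}\Big)^{D-1}\frac{1+e^{P_t^D}}{1+e^{(P_t+2x_{t,1})^D}}\le2(1+2x_{t,1})^{D-1}e^{-2x_{t,1}}.$$
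Hence
$$1<g_{t,1}/g_{t,2}<\min(3,\,1+2\epsilon_t).\tag{19}$$
The ratios $m_{t,1}/m_{t,2}$ and $A_{t,1}/A_{t,2}$ therefore lie in $(1,3)$, so $s_{t,1}/s_{t,2}\in(1/3,3)$.

If $x_t$ were bounded, then $|g_{t,i}|\asymp1$ and $s_{t,i}\ge c/\sqrt t$, a contradiction. So both coordinates tend to infinity, and consequently $F(x_t)\to0$ and $\epsilon_t\to0$.

By (19), the ratio $A_{t,2}/A_{t,1}$ has a limit $\zeta$. If $v_t$ is unbounded, then $\zeta=1$ by the Stolz–Cesàro theorem. If $v_t$ is bounded, then
$$\big(1+2\sup_t\epsilon_t\big)^{-p/q}\le\zeta<1.\tag{20}$$

For each $\varepsilon>0$, (19) also gives
$$0\le|m_{t,1}|-|m_{t,2}|\le\varepsilon|m_{t,2}|+C_\varepsilon\beta^t.$$
The last term contributes a bounded amount to the sum of the steps. Summing the steps and letting $\varepsilon\downarrow0$ shows that $x_{t,1}/x_{t,2}\to\zeta$. In particular, for WADA the hypotheses of Theorem 3 hold.

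In case 1 of either theorem, $(\zeta,1)$ is a KKT direction for $\ell_r$, so $\zeta=1$. In case 2, $v_t$ is bounded and (20) applies. Since $x_{t,1}\ge\omega$ for all $t$, we have $\sup_t\epsilon_t\to0$ as $\omega\to\infty$. Hence $\zeta(\omega)\to1$. $\square$
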